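# The Optimal Level of Experimentation in a Changing World

Claude

*Autonomous unpublished manuscript*

## Abstract

Moscarini and Smith showed that an impatient decision maker who buys Brownian information before an irreversible action experiments at a level that is monotone or U-shaped in beliefs. Their state never changes. We let it follow any finite-state Markov chain, and allow a vector signal and any compact set of actions. Costs are differentiable, increasing and strictly convex, with unbounded marginal cost. Priors have full support, and policies are taken in the weak sense.

The level need no longer rise with the value. We prove that it is nonetheless free of interior peaks in every decision problem if and only if the signal drifts $\mu_i$ obey a *right-angle condition*: whenever the state can jump from $i$ to $j$, we have $(\mu_j-\mu_i)\cdot(\mu_k-\mu_i)=0$ for every third state $k$. With two states, the level is therefore monotone or U-shaped on each continuation interval, at all switching rates. With three or more states and distinct scalar drifts, any switching at all produces a peak for some finite set of actions.

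## 1. INTRODUCTION

Moscarini and Smith (1998, 2001), hereafter MS, added impatience and a convex sampling cost to Wald's (1947) sequential problem. Their decision maker (DM) chooses an experimentation level $n$ at flow cost $c(n)$, and discounts at rate $r$. Their main finding is that the producer surplus $nc'(n)-c(n)$ equals the return $rv$ on the value. Since $v$ is convex in beliefs, the level is monotone or U-shaped. It never peaks at middling beliefs, although static reasoning suggests that it should.

This argument needs a fixed state. But markets turn and machines fail while they are being studied. Beliefs then move even when the DM observes nothing, and the link between level and value is broken. This paper determines exactly which state dynamics preserve the conclusion of MS. We proceed in three steps.

First, we find the optimal level for any finite Markov chain observed through a Brownian signal. The producer surplus equals the full cost of a short delay, which now includes the effect of the passage of time on beliefs (Proposition 1). No smoothness of the value is needed.

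Second, and this is the main result, we show that the level has no interior peak in any decision problem if and only if the right-angle condition holds (Proposition 2). The same condition is necessary and sufficient for the discounted surplus, measured above its idle level, to drift upward in every problem. It does not involve the interest rate, the cost function, or the sizes of the switching rates. The fixed-state model meets it trivially.

Third, we draw out the consequences. The U-shape survives all two-state switching, even though the level can now fall while the value rises (Proposition 3). Peaks are also absent from some multi-state detection problems. But the extension to many states noted by MS is fragile: with a scalar signal that separates three or more states, arbitrarily slow switching overturns it for some payoffs (Proposition 4 and Corollary 1).

## 2. THREE STRANDS OF EARLIER WORK

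### 2.1 Experimentation with a Fixed State

The closest paper is MS; we use the numbering of its 1998 version. Its Lemma 2 and Proposition 3 give the monotonicity and shape results, and its Proposition 5 concerns drift. Its conclusion observes that the formula for the level extends to finitely many states and actions, and to normal learning. The control of precision and the producer surplus interpretation used below are due to MS.

Later work varies the technology. Harrison and Sunar (2015) allow finitely many modes of learning, and Zhong (2022) lets the DM design the signal process. Ekström and Karatzas (2022) and Campbell, Gaitsgori and Groenewald (2025) solve undiscounted problems with signal control. In all of these the state is fixed.

### 2.2 Costly Observation of a Changing State

Dalang and Shiryaev (2015) solve the Brownian detection problem with one irreversible change, no discounting, and a linear cost of a bounded observation rate. Observation is optimal between two belief thresholds. Krishnamurthy (2012) works in discrete time, and gives conditions under which the sampling interval for a two-state chain is monotone in the posterior. These are the nearest shape results that we know of. Neither treats a strictly convex cost of precision with arbitrary final payoffs, or characterizes the dynamics that permit such a result.

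Keller and Rady (1999), Knochenhauer, Merkel and Zhang (2024), Barilla (2025) and Davies (2026) also study learning about a changing state. Their agents act continually, whereas ours acts once.

### 2.3 Filtering and Control

Several of our tools are standard. We use the filter of Wonham (1965) and its linear form, due to Zakai (1969). Existence follows the compactness method of El Karoui, Nguyen and Jeanblanc-Picqué (1987). We smooth supersolutions in the spirit of Krylov (2000), and compare volatilities through convex functions as in Hajek (1985). The new ingredients are the right-angle condition, its use to compare the value with its own time shift, and the construction of peaks.

## 3. THE CONTINUOUS TIME MODEL

### 3.1 Signals and Beliefs

**A. The Signal Process.** The state $\theta_t\in\{1,\dots,d\}$ is a Markov chain with generator $Q=(q_{ij})$. At level $n_t\ge0$, the DM observes
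$$dX_t=n_t\,\mu_{\theta_t}\,dt+\sqrt{n_t}\,dB_t .$$
Here $B$ is a standard Brownian motion in $\mathbb R^\nu$, and $\mu_1,\dots,\mu_d\in\mathbb R^\nu$ are arbitrary. MS have $d=2$, $\nu=1$ and $Q=0$.

**B. The Belief Filter.** Beliefs are row vectors $p=(p^1,\dots,p^d)$. Let $\bar\Delta$ be the simplex, and $\Delta$ the set of full-support beliefs. Priors lie in $\Delta$. With $\bar\mu(p)=\sum_i p^i\mu_i$, Bayes rule gives
$$dp^i_t=(p_tQ)_i\,dt+\sqrt{n_t}\;p^i_t\,\big(\mu_i-\bar\mu(p_t)\big)\cdot dW_t ,\tag{1}$$
where $W$ is a Brownian motion. After an idle spell of length $h$, the belief $p$ becomes $\Phi_h(p)=pe^{hQ}$.

At level $n$, the generator of (1) is $n\mathcal A+\mathcal B$. Here $\mathcal B\phi(p)$ is the derivative of $\phi$ in the direction $pQ$, and
$$\mathcal A\phi(p)=\tfrac12\sum_{i,j}p^ip^j\,(\mu_i-\bar\mu)\cdot(\mu_j-\bar\mu)\,\phi_{ij}(p).$$

### 3.2 Payoffs and Costs

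**A. The Final Decision.** An action is a column vector $y$ of state-contingent payoffs. The DM picks one from a nonempty compact set $Y\subset\mathbb R^d$. Stopping at belief $p$ thus pays $\pi(p)=\max_{y\in Y}py$.

**B. The Cost of Experimentation.** We always assume:

$(\star)$ *The cost $c:[0,\infty)\to[0,\infty)$ is continuously differentiable, increasing and strictly convex, and $c'(n)\to\infty$.*

The cost assumption of MS implies $(\star)$. The producer surplus is
$$g(n)=nc'(n)-c(n)=\max_{m\ge0}\,[mc'(n)-c(m)].$$
The second expression shows that $g$ rises continuously and strictly from $-c(0)$ to $\infty$, and that $g(n)/c'(n)\to\infty$. Put $f=g^{-1}$.

**C. The Objective.** A *policy* is a weak solution of the control problem. It consists of a filtered probability space with a Brownian motion $W$, a progressively measurable and locally integrable level $n_t\ge0$, a $\bar\Delta$-valued solution of (1), and a stopping time $T\le\infty$. Beliefs never leave $\Delta$, because $p^i_t$ is at least $p^i_0e^{q_{ii}t}$ times a positive stochastic exponential.

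Fix $r>0$, and let $K_t=\int_0^te^{-rs}c(n_s)\,ds$. The value is
$$v(p_0)=\sup E\big[e^{-rT}\pi(p_T)-K_T\big],$$
where discounted terms vanish at time $\infty$. The *continuation domain* is $\mathcal E=\{p\in\Delta:v(p)>\pi(p)\}$.

**Remark.** A flow payoff $u_{\theta_t}$ received until $T$ is already covered. It adds $p_0U-E[e^{-rT}p_TU]$ to the objective, where $U=(rI-Q)^{-1}u$, and so amounts to replacing $Y$ by $Y-U$. Discounted detection problems with a delay penalty are thus special cases.

## 4. THE OPTIMAL LEVEL WITH A CHANGING STATE

### 4.1 The Cost of Delay

Suppose that the DM must sit idle for a time $h$. The loss per unit time, apart from the fixed cost, tends to
$$w(p)=\lim_{h\downarrow0}\frac{v(p)-e^{-rh}v(pe^{hQ})}{h}=rv(p)-v'(p;pQ).\tag{2}$$
Here $v'(p;x)$ is the one-sided derivative in direction $x$. The limit exists once $v$ is known to be convex.

**Proposition 1 (Existence and the Optimal Level).** *Assume $(\star)$, and let $Q$, $\mu$ and $Y$ be arbitrary.*

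*(a) The value $v$ is bounded and convex on $\Delta$, and $w\ge-c(0)$.*

*(b) An optimal policy exists for every prior in $\Delta$.*

*(c) Put $n(p)=f(w(p))$. Under every optimal policy, almost surely, $n_t=n(p_t)$ for a.e. $t<T$, and $p_T\notin\mathcal E$ if $T<\infty$.*

The proof is in Appendix A. If $Q=0$, we recover the formula $n=f(rv)$ of MS. Otherwise $w$ contains a first derivative of $v$, and the convexity of $v$ no longer settles its shape.

### 4.2 Fresh and Stale Data

Interest makes it attractive to postpone costly observations. With a changing state there seems to be a second reason to postpone, namely that data go stale. But with three states, an old observation can say something about today's state that a new one cannot. The following condition excludes this.

$(\perp)$ *If $i\ne j$ and $q_{ij}>0$, then $(\mu_j-\mu_i)\cdot(\mu_k-\mu_i)=0$ for all $k\notin\{i,j\}$.*

In words, the direction in which the drift jumps does not discriminate among the states other than $j$.

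For a belief $p$ and a column vector $y$, define
$$\Gamma_p(y)=\sum_ip^i(y_i-py)\,\mu_i,\qquad \dot\Gamma_p(y)=\sum_{i\ne j}p^iq_{ij}\,(y_j-py)\,(\mu_j-\mu_i).$$
Thus $\Gamma_p(y)$ is the covariance of the payoff and the drift. Let $V=\{x:\sum_ix^i=0\}$ be the tangent space of the simplex. If the Hessian of $\phi$ at $p$ is the form $x\mapsto\sum_l(xy^l)^2$ on $V$, then
$$\mathcal A\phi(p)=\tfrac12\sum_l|\Gamma_p(y^l)|^2.\tag{3}$$
Every positive semidefinite Hessian can be written in this way.

**Lemma 1 (Freshness).** *(a) If $\phi\in C^3$ has the above Hessian at $p$, then*
$$(\mathcal{BA}-\mathcal{AB})\phi(p)=\sum_l\Gamma_p(y^l)\cdot\dot\Gamma_p(y^l).\tag{4}$$
*(b) Under $(\perp)$, for every $h\ge 0$,*
$$\mathcal A(\phi\circ\Phi_h)\le(\mathcal A\phi)\circ\Phi_h\quad\text{for all convex }\phi\in C^2(\Delta).\tag{5}$$

*Proof:* Put $p(t)=pe^{tQ}$, $y(t)=e^{(h-t)Q}y$ and $\gamma(t)=\Gamma_{p(t)}(y(t))$. The product $p(t)y(t)$ is constant, and we make it zero by subtracting a constant from $y$. Suppressing $t$, we then have $\gamma=\sum_kp^ky_k\mu_k$ and
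$$\gamma'=\sum_{i,j}p^iq_{ij}y_j\mu_j-\sum_{i,j}p^iq_{ij}y_j\mu_i=\dot\Gamma_{p(t)}(y(t)).$$
Hence
$$\tfrac12|\Gamma_{pe^{hQ}}(y)|^2-\tfrac12|\Gamma_p(e^{hQ}y)|^2=\int_0^h\gamma\cdot\gamma'\,dt.\tag{6}$$
Now $(\mathcal A\phi)(\Phi_hp)-\mathcal A(\phi\circ\Phi_h)(p)$ is a linear functional of the Hessian of $\phi$ at $\Phi_hp$. By (3), its value on the form $(xy)^2$ is (6). The functional vanishes at $h=0$, and differentiating there proves (a).

For (b), take $i\ne j$ with $q_{ij}>0$. Since $\sum_kp^ky_k=0$, condition $(\perp)$ gives
$$\gamma\cdot(\mu_j-\mu_i)=\sum_kp^ky_k\,(\mu_k-\mu_i)\cdot(\mu_j-\mu_i)=p^jy_j\,|\mu_j-\mu_i|^2 .$$
So $\gamma\cdot\gamma'=\sum_{i\ne j}p^ip^jq_{ij}\,y_j^2\,|\mu_j-\mu_i|^2\ge0$, and (6) is nonnegative. $\square$

### 4.3 The Shape and Drift of Experimentation

Let $S(p)=g(n(p))-g(0)=w(p)+c(0)$ be the surplus above its idle level. It is a strictly increasing function of $n(p)$, and is zero exactly when $n(p)=0$. Say that the level has an *interior peak* if $\mathcal E$ contains a closed ball such that $n$ at the center strictly exceeds the supremum of $n$ over the boundary.

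**Proposition 2 (The Right-Angle Law).** *Fix $Q$, $\mu$, $r>0$ and a cost obeying $(\star)$. The following are equivalent.*

*(a) Condition $(\perp)$ holds.*

*(b) Drift: For every action set, every optimal policy, and every compact $F\subset\Delta$ containing the prior, the process $e^{-rt}S(p_t)$, stopped at $T$ or on leaving $F$, is a submartingale.*

*(c) Shape: For every action set, every open $U\subset\mathcal E$ whose boundary $\partial U$ in $\Delta$ is compact, and every $p\in U$ with $n(p)>0$, some $p'\in\partial U$ has $n(p')>n(p)$.*

*(d) No finite action set with positive payoffs gives the level an interior peak.*

*Proof:* Assume (a), and fix an optimal policy. Stop all processes at $T$, and define
$$M^h_t=e^{-rt}v(p_te^{hQ})-K_t .$$
By Claim 3 in Appendix A, $M^0$ is a martingale. By the same claim and (5), $M^h$ is a supermartingale for each $h>0$. Therefore $M^0-e^{-rh}M^h$ is a submartingale.

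Write $\lambda_h=(1-e^{-rh})/r$ and
$$S_h(p)=\big[v(p)-e^{-rh}v(pe^{hQ})+\lambda_hc(0)\big]/h .$$
Direct substitution gives
$$he^{-rt}S_h(p_t)=M^0_t-e^{-rh}M^h_t+\lambda_hc(0)+r\lambda_h\int_0^te^{-rs}[c(n_s)-c(0)]\,ds .$$
The last term is increasing, so $e^{-rt}S_h(p_t)$ is a bounded submartingale. As $h\downarrow0$, we have $S_h\to S$ pointwise. The convergence is bounded on compact sets, since $v$ is locally Lipschitz. This proves (b).

For (c), start at $p$ and let $\tau>0$ be the exit time from $U$. By Proposition 1(c), $\tau\le T$. Optional stopping gives $S_h(p)\le E[e^{-r\tau}S_h(p_\tau)]$. Since $\partial U$ is compact, we may let $h\downarrow0$ to get
$$0<S(p)\le E[e^{-r\tau}S(p_\tau)].$$
As $E[e^{-r\tau}]<1$, some $p'\in\partial U$ has $S(p')>S(p)$. This proves (c).

Clearly (c) implies (d). So does (b): let $F$ be the ball, start at its center, and let $t\to\infty$. Finally, (d) implies (a) by Proposition 4 below. $\square$

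**Remark.** Since $S\ge0$, part (b) makes the undiscounted stopped process $S(p_t)$ a submartingale too. If $g$ is concave on an interval containing $n(F)$, Jensen's inequality says the same of the level itself. This extends the drift conclusion of Proposition 5 in MS.

### 4.4 Two States

Let the states be $L$ and $H$, with $\mu_H\ne\mu_L$. The state switches up at rate $\alpha\ge0$ and down at rate $\beta\ge0$. Write $p$ for the chance of $H$. Then $\mathcal B\phi=b\phi'$ and $\mathcal A\phi=\Sigma\phi''$, where
$$b(p)=\alpha(1-p)-\beta p,\qquad \Sigma(p)=\tfrac12|\mu_H-\mu_L|^2p^2(1-p)^2 .$$
There is no third state, so $(\perp)$ holds.

**Proposition 3 (Two Switching States).** *Assume $(\star)$. For any action set, $v$ is $C^1$ and $n$ is continuous on $(0,1)$. Let $(\underline p,\bar p)$ be a component of $\mathcal E$.*

*(a) Across $(\underline p,\bar p)$, the level is first strictly decreasing, then zero, and then strictly increasing. Any of the three phases may be absent.*

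*(b) The decreasing phase is absent if $\underline p=0$. It is also absent if $\pi$ is nondecreasing and $b(\underline p)\le0$. It is present if $\underline p>0$, $\pi'(\underline p)=0$ and $b(\underline p)>0$.*

*(c) Wherever $n>0$ in $\mathcal E$, we have $\Sigma v''=c'(n)$, and the surplus $w=g(n)$ is $C^2$, with*
$$n\Sigma w''+bw'=nc'(n)\Big[r+2\alpha\,\frac{1-p}{p}+2\beta\,\frac{p}{1-p}\Big].\tag{7}$$

The proof is in Appendix B. The left side of (7) is the drift of the surplus, and switching in either direction enters like an addition to the interest rate. For $\alpha=\beta=0$ this is equation (8) of MS.

**Remark.** The level can indeed fall while the value rises. Take $\pi(p)=\max(1,2p)$ and $\beta=0<\alpha\le r/4$. Since $v$ is $C^1$, the kink $1/2$ lies in a component $(\underline p,\bar p)$ of $\mathcal E$. Convexity and $1\le v\le2$ give $v'\le2$ on $(0,1/2)$, and so $w\ge r/2$ there. By (c), $p^2v''$ is bounded away from zero on $(\underline p,1/2)$. As $v$ is bounded, this forces $\underline p>0$. The last case of (b) then applies, while $v$ is strictly increasing above $\underline p$.

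## 5. SENSITIVITY TO THE STATE DYNAMICS

### 5.1 When the Right Angle Fails

**Proposition 4 (Interior Peaks).** *Suppose that $(\perp)$ fails. For every $r>0$ and every cost obeying $(\star)$, there are a finite action set with positive payoffs, a belief $p^*$, and $\delta>0$, such that the ball $|p-p^*|\le2\delta$ lies in $\mathcal E$ and*
$$\inf_{|p-p^*|\le\delta/2}n(p)\;>\;\sup_{\delta\le|p-p^*|\le2\delta}n(p).$$

The proof is in Appendix C, and runs as follows. Suppose that the jump $i\to j$ violates $(\perp)$. When state $j$ is very unlikely, the advantage of stale data can be large enough to outweigh any interest rate. At such a belief we find a polynomial that is locally convex, solves the Bellman equation to second order, and has a delay cost with a strict maximum. Finitely many tangent planes of a small perturbation of it serve as the actions. The true value is then close enough to the polynomial to inherit the peak.

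### 5.2 Scalar Signals and Several Sensors

With a scalar signal, $(\perp)$ says that for each possible jump $i\to j$, either $\mu_j=\mu_i$, or all states other than $j$ have the same drift.

**Corollary 1.** *Assume $(\star)$, and let the drifts be distinct real numbers. The level is free of interior peaks for every action set if and only if $d=2$ or $Q=0$.*

Other signal structures obey the law with many states. Suppose first that a machine moves arbitrarily among hidden stages of wear, all with the same drift, until it fails for good and the drift changes. Then $(\perp)$ holds.

Next let state $0$ be normal operation, and let faults $j=1,\dots,d-1$ shift the drift by nonzero, mutually orthogonal vectors. For instance, each fault may show on its own sensor. If the only jumps are $0\to j$, then $(\perp)$ holds at any fault rates. But suppose that $d\ge3$ and that some fault $j$ can heal. For another fault $k$,
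$$(\mu_0-\mu_j)\cdot(\mu_k-\mu_j)=|\mu_j-\mu_0|^2>0,$$
and so a peak arises for some payoffs.

## 6. CONCLUSION

**Summary.** The absence of interior peaks found by MS does not depend on the level being a function of the value. Among finite Markov chains with Brownian signals, it holds for all payoffs exactly under the right-angle condition. That condition ensures that fresh data are at least as useful as stale data.

**Robustness.** We have imposed no smoothness on final payoffs and no rank condition on the signal. Our optimal policies are weak solutions, whereas MS construct strong ones in their model. Appendix A shows that the same value is approached by ordinary policies that revise the level on a time grid. With three or more states, Proposition 2(c) is a maximum principle, and we do not claim that the level is quasiconvex.

**An Extension.** The peaks of Proposition 4 are local, and the payoffs that produce them depend on the environment. We leave open how large a peak can be, and what replaces $(\perp)$ for signals with jumps.

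## APPENDICES

## A. CONTROL FOUNDATIONS: PROOF OF PROPOSITION 1

### A.1 A Convex Candidate Value

Extend functions on $\bar\Delta$ to $\mathbb R^d_+$ so that they are positively homogeneous of degree one. This preserves convexity. Let $P^n_t$ be the semigroup of (1) at the constant level $n$. It is well defined, since the coefficients are then Lipschitz.

**Claim 1.** *For each $n$ there are random matrices $Z_t$ with nonnegative entries such that $P^n_t\phi(x)=E\phi(xZ_t)$, $EZ_t=e^{tQ}$, and $E|Z_t-I|^4=O(t^2)$ as $t\downarrow 0$.*

*Proof:* For a Brownian motion $\tilde W$, solve
$$dZ=ZQ\,dt+\sqrt n\,Z\,\mathrm{diag}(\mu_i\cdot d\tilde W),\qquad Z_0=I.$$
The moment statements are standard for linear equations. The entries are nonnegative by variation of constants, since $q_{ij}\ge0$ for $i\ne j$.

Let $m_t$ be the sum of the coordinates of $pZ_t$, and put $p_t=pZ_t/m_t$. Then $dm=\sqrt n\,m\,\bar\mu(p_t)\cdot d\tilde W$, so $m$ is a positive martingale. By Itô's formula, $p_t$ solves (1) with $dW=d\tilde W-\sqrt n\,\bar\mu(p_t)dt$. This $W$ is Brownian under the measure with density $m_t$. Hence $P^n_t\phi(p)=E[m_t\phi(p_t)]=E\phi(pZ_t)$. $\square$

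For $\delta=2^{-l}$, restrict the DM to levels at most $1/\delta$, with revisions and stopping only at multiples of $\delta$. This is a discounted dynamic program with compact controls and continuous data. Its value $v_\delta$ is attained, and is the fixed point in $C(\bar\Delta)$ of the contraction
$$\phi\mapsto\max\Big\{\pi,\ \max_{n\le1/\delta}\big[e^{-r\delta}P^n_\delta\phi-\lambda_\delta c(n)\big]\Big\},\qquad \lambda_\delta=(1-e^{-r\delta})/r .$$
By Claim 1 this map preserves convexity. As $\delta\downarrow0$, the $v_\delta$ therefore increase to a convex function $u$, with $\pi\le u\le v\le\max|\pi|$ on $\Delta$. Iterating the Bellman inequality and passing to the limit gives, for all $n$ and dyadic $t$,
$$e^{-rt}P^n_tu(x)\le u(x)+\lambda_t\,c(n)\,|x|_1 .\tag{8}$$

### A.2 Smooth Supersolutions

Fix a smooth, compactly supported probability density $\rho$ on $\mathbb R^d$. For $0<\varepsilon\le1$, let $G_z=\mathrm{diag}(e^{\varepsilon z_i})$, and define
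$$u^\varepsilon(x)=\int u(xG_z)\rho(z)\,dz,\qquad w^\varepsilon=ru^\varepsilon-\mathcal Bu^\varepsilon+\sqrt\varepsilon .$$
Then $u^\varepsilon$ is convex, and bounded on $\Delta$. It is smooth on the open orthant, being a convolution in logarithmic coordinates. On compact sets it converges uniformly to $u$, with uniformly bounded gradients. Also put
$$\Lambda(m,n)=c(m)-c(n)-c'(n)(m-n),$$
which is positive unless $m=n$.

**Claim 2.** *Let $F\subset\Delta$ be compact. There is $N<\infty$ such that, on $F$ and for all small $\varepsilon$, the level $n^\varepsilon=f(w^\varepsilon)$ lies in $(0,N]$, we have $\mathcal Au^\varepsilon\le c'(n^\varepsilon)$, and*
$$(m\mathcal A+\mathcal B-r)u^\varepsilon-c(m)\le\sqrt\varepsilon-\Lambda(m,n^\varepsilon)\quad\text{for all }m\ge0.\tag{9}$$

*Proof:* Fix a level $m$, and write $Z=Z_t$ and $G=G_z$. We compare $u(pZG)$ with $u(pGZ)$, for $p\in F$ and $z$ in the support of $\rho$. The matrix $ZG-GZ$ has entries $Z_{ij}(e^{\varepsilon z_j}-e^{\varepsilon z_i})$, and so has a zero diagonal.

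When $Z$ is within a small fixed distance of $I$, both arguments lie in a compact set on which $u$ is Lipschitz. The difference is then at most $C\varepsilon\sum_{i\ne j}Z_{ij}$, whose mean is at most $C\varepsilon t$. The complementary event contributes $O(t^2)$, by the fourth moment bound and the linear growth of $u$. Here $C$ denotes constants that do not depend on $m$, $\varepsilon$ or $t$.

Apply (8) at $x=pG$ and integrate over $z$. This gives
$$e^{-rt}P^m_tu^\varepsilon(p)\le u^\varepsilon(p)+\lambda_tc(m)(1+C\varepsilon)+C\varepsilon t+O(t^2).$$
Subtract $u^\varepsilon(p)$, divide by $t$, and let $t\downarrow0$. We obtain
$$(m\mathcal A+\mathcal B-r)u^\varepsilon\le c(m)+C\varepsilon(1+c(m)).$$

Choose $N$ with $w^\varepsilon\le g(N)$ on $F$ for all $\varepsilon$. Once $C\varepsilon(1+c(N))<\sqrt\varepsilon$, we have
$$m\,\mathcal Au^\varepsilon<w^\varepsilon+c(m)\quad\text{for all }m\in[0,N].$$
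Taking $m=0$ shows that $w^\varepsilon>-c(0)$, so that $n^\varepsilon\in(0,N]$. Taking $m=n^\varepsilon$ gives $\mathcal Au^\varepsilon\le c'(n^\varepsilon)$. This bound and $w^\varepsilon=g(n^\varepsilon)$ yield (9) for every $m\ge0$. $\square$

### A.3 Verification

**Claim 3.** *We have $u=v$. Let $h\ge0$ satisfy (5), as $h=0$ always does. Under any policy with $EK_T<\infty$, the process $M^h_t=e^{-rt}v(p_te^{hQ})-K_t$, stopped at $T$, is a uniformly integrable supermartingale. Under an optimal policy, $M^0$ is a martingale, and $v(p_T)=\pi(p_T)$ if $T<\infty$.*

*Proof:* First define $M^h$ with $u$ in place of $v$. Fix a compact $F\subset\Delta$, and apply (9) on the compact set $\Phi_h(F)\subset\Delta$. The operator $\mathcal B$ commutes with composition by $\Phi_h$. So (5) gives
$$(m\mathcal A+\mathcal B-r)(u^\varepsilon\circ\Phi_h)\le c(m)+\sqrt\varepsilon\quad\text{on }F,\text{ for all }m\ge 0.$$
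Apply Itô's formula up to $T$ or the exit time $\tau_F$ from $F$. The stochastic integral is a martingale, because $n\le C(1+c(n))$. Let $\varepsilon\downarrow0$, and then $F\uparrow\Delta$. Since $|M^h|\le\max|\pi|+K_T$, the supermartingale assertion follows.

Now $\pi\le u$, so every policy earns at most $EM^0_\infty\le u(p_0)$. Hence $v=u$. For an optimal policy both inequalities are equalities, which proves the last sentence. $\square$

Part (a) of Proposition 1 follows, where $w\ge-c(0)$ comes from (8) with $n=0$. The next claim completes part (c).

**Claim 4.** *Under an optimal policy, almost surely $g(n_s)=w(p_s)$ for a.e. $s<T$.*

*Proof:* Repeat the Itô calculation with $h=0$, keeping the term $\Lambda$ in (9). Since $M^0$ is a martingale,
$$E\int_0^{t\wedge T\wedge\tau_F}e^{-rs}\Lambda\big(n_s,n^\varepsilon(p_s)\big)\,ds\to0 .$$
The $n^\varepsilon$ are bounded on $F$. By Fatou's lemma along a sequence $\varepsilon\downarrow0$, the number $g(n_s)$ is therefore a limit point of $w^\varepsilon(p_s)$, for almost all $(s,\omega)$ with $s<T$.

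We now locate these limit points. Fix $p$, put $b=pQ$, and let $L$ be a Lipschitz constant of $v$ near $p$. For a.e. $z$, the function $v$ has a gradient $y_z$ at $x_z=pG_z$, and
$$\mathcal Bu^\varepsilon(p)=\int by_z\,\rho(z)\,dz+O(\varepsilon).$$
Convexity gives $by_z\le[v(x_z+ab)-v(x_z)]/a$ for small $a>0$. Letting $\varepsilon\downarrow 0$ and then $a\downarrow 0$, we get $\limsup\mathcal Bu^\varepsilon(p)\le v'(p;b)$.

Convexity also gives
$$(x_z-p)y_z\ge v(x_z)-v(p)\ge v'(p;x_z-p).$$
Here $x_z-p=\varepsilon\,p\circ z+O(\varepsilon^2)$, where $\circ$ is the coordinatewise product. So $by_z\ge v'(p;b)-2L|p\circ z-b|-O(\varepsilon)$. Every limit point of $w^\varepsilon(p)$ thus lies between
$$w(p)\quad\text{and}\quad w(p)+2L\int|p\circ z-b|\,\rho(z)\,dz .$$
Apply this to countably many densities $\rho$, one supported in each ball with rational center and radius. As $p$ has full support, the infimum of the last integral over this family is zero. $\square$

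### A.4 Existence

**Claim 5.** *An optimal policy exists for every prior in $\Delta$.*

*Proof:* Take the optimal grid policies $(p^{(l)},n^{(l)},T^{(l)})$ of §A.1, with level zero after stopping. Their payoffs tend to $v(p_0)$, and $EK^{(l)}_\infty$ is bounded. Put $A^{(l)}_t=\int_0^tn^{(l)}_sds$ and $\eta(R)=\sup_{n\ge R}n/c(n)$. Then $\eta(R)\to0$, and for $s<t$,
$$A^{(l)}_t-A^{(l)}_s\le R(t-s)+\eta(R)\,e^{rt}K^{(l)}_\infty .$$
So the processes $A^{(l)}$ are tight, and for each $t$ the variables $A^{(l)}_t$ are uniformly integrable. The $p^{(l)}$ are tight as well. Indeed their drifts are bounded, and each martingale coordinate is a Brownian motion run on a clock whose increments are at most a constant times those of $A^{(l)}$.

By Skorokhod representation, a subsequence of $(p^{(l)},A^{(l)},T^{(l)})$ may be taken to converge almost surely to some $(p,A,T)$, with $T\in[0,\infty]$. For smooth $\phi$, uniform integrability shows that
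$$\phi(p_t)-\int_0^t\mathcal B\phi(p_s)\,ds-\int_0^t\mathcal A\phi(p_s)\,dA_s$$
is a martingale for the filtration generated by $(p_s,A_s,T\wedge s)$. It remains one for the usual augmentation, in which $T$ is a stopping time.

Since $c$ is convex and superlinear, $\int_0^te^{-rs}c(\dot A_s)\,ds$ is lower semicontinuous under uniform convergence of $A$, with value $\infty$ off the absolutely continuous paths. By Fatou's lemma, $A$ is absolutely continuous, and the level $n=\dot A$ has $EK_T\le\liminf EK^{(l)}_{T^{(l)}}$. The discounted final payoffs converge boundedly. So the limit earns at least $v(p_0)$.

Finally, a continuous local martingale with covariation $\int\sigma_s\sigma_s^\top ds$ equals $\int\sigma_s\,dW_s$ for a Brownian motion on an extension of the space (Ikeda and Watanabe (1989), §II.7). Hence $p$ solves (1), and the limit is a policy. $\square$

## B. TWO STATES: PROOF OF PROPOSITION 3

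By Claim 2, $0\le\Sigma\,(u^\varepsilon)''\le c'(N)$ on any compact interval, for small $\varepsilon$. So $v$ is $C^1$, and $n=f(rv-bv')$ is continuous.

**Part (a).** Let $x<y<z$ lie in $(\underline p,\bar p)$. By Proposition 2(c), either $n(y)=0$ or $n(y)<\max\{n(x),n(z)\}$. Thus $n$ is continuous and quasiconvex, and it is not constant on any interval where it is positive. This is the assertion.

**Part (b).** If $\underline p=0$, apply Proposition 2(c) to $U=(0,z)$, whose boundary in $(0,1)$ is $\{z\}$. It shows that $n$ is nondecreasing.

Now let $\underline p>0$. The convex function $\pi$ touches the $C^1$ function $v$ from below at $\underline p$, so $\pi'(\underline p)$ exists and equals $v'(\underline p)$. Suppose that $\pi$ is nondecreasing and $b(\underline p)\le0$. Then $v'$ and $-b$ are both nonnegative and nondecreasing above $\underline p$. Hence $w=rv-bv'$ is nondecreasing.

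Suppose instead that $\pi'(\underline p)=0<b(\underline p)$. For $p$ just above $\underline p$, we have $v(p)>\pi(p)\ge v(\underline p)$, and so $v'(p)>0$. By convexity,
$$w(p)-w(\underline p)\le\big[r(p-\underline p)-b(p)\big]\,v'(p)<0 .$$

**Part (c).** Take a compact interval in $\mathcal E$ on which $n>0$. The linear equation $n\Sigma\phi''+b\phi'-r\phi=c(n)$ has continuous coefficients there. Since $r>0$, it has a $C^2$ solution that agrees with $v$ at both ends. Apply Itô's formula along an optimal policy. By Claims 3 and 4, $\phi=v$. So $n\Sigma v''=w+c(n)$, which says that $\Sigma v''=c'(n)=\xi(w)$, where $\xi=c'\circ f$.

As in MS, $\xi$ is the inverse of the conjugate $c^*(a)=\max_{m\ge0}[ma-c(m)]$ on $a>c'(0)$. The derivative of $c^*$ is its unique maximizer, and so $\xi'=1/f$. Since $w\in C^1$, we get $v\in C^3$, and then $w\in C^2$. Now
$$\Sigma w''+bw'/n=\mathcal Aw+\mathcal{BA}v=(r\mathcal A+\mathcal{BA}-\mathcal{AB})v .$$
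By (4), the right side is $\Sigma v''\,[r+2\alpha(1-p)/p+2\beta p/(1-p)]$. This is (7). $\square$

## C. INTERIOR PEAKS: PROOF OF PROPOSITION 4

### C.1 Locating the Peak

**Claim 6.** *If $(\perp)$ fails, there are $p^*\in\Delta$ and column vectors $y,y'$ such that, with $b=p^*Q$,*
$$r|\Gamma_{p^*}(y)|^2+2\,\Gamma_{p^*}(y)\cdot\dot\Gamma_{p^*}(y)<0,\qquad b\ne0,\qquad by'=0,\qquad\Gamma_{p^*}(y')\ne0 .$$

*Proof:* Let $(i,j,k)$ violate $(\perp)$, and let $e_l$ denote the unit vectors. Choose $\hat p\in\bar\Delta$ with $\hat p^j=0$ and all other coordinates positive. Put
$$\zeta=\sum_{l\ne j}\hat p^lq_{lj}(\mu_j-\mu_l).$$
If $\hat p$ is near enough to $e_i$, then $\zeta\cdot(\mu_k-\mu_i)\ne0$ and $\bar\mu(\hat p)\ne\mu_k$. Pick $t\in\mathbb R$ such that $\gamma=\mu_j-\mu_i+t(\mu_k-\mu_i)$ has $\gamma\cdot\zeta<0$. Set
$$p^*=(1-\varepsilon)\hat p+\varepsilon e_j,\qquad z=e_j-e_i+t(e_k-e_i),\qquad y_l=z_l/(p^*)^l .$$
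Then $p^*y=0$, $\Gamma_{p^*}(y)=\gamma$ and $\dot\Gamma_{p^*}(y)=\zeta/\varepsilon+O(1)$. The first inequality follows for small $\varepsilon$.

As $\varepsilon\downarrow0$, we have $b_j\to(\hat pQ)_j>0$. Let $y'=e_k-(b_k/b_j)e_j$. Then $by'=0$, and $\Gamma_{p^*}(y')\to\hat p^k(\mu_k-\bar\mu(\hat p))\ne0$. $\square$

### C.2 A Polynomial with a Peak

Write $p=p^*+x$, with $x\in V$. Let $\mathcal A_0$ be $\mathcal A$ with its coefficients frozen at $p^*$. The constant $a=\mathcal A_0|x|^2$ is positive by Claim 6. Split $\mathcal B=\partial_b+\mathcal B_1$, where $\mathcal B_1$ is the derivative in the direction $xQ$. The operator $\mathcal B_1$ preserves the degree of a homogeneous polynomial.

We use a classical fact. A nonzero homogeneous constant-coefficient operator of order $s$ maps the homogeneous polynomials of degree $l+s$ *onto* those of degree $l$. Indeed, under Fischer's inner product $\langle P,R\rangle=P(\partial)R(0)$, its adjoint is multiplication by a nonzero polynomial, which is injective.

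**Claim 7.** *For every large enough $n_0$, there are $\kappa>0$ and a polynomial $\varphi$ on $V$, with positive definite Hessian at $0$, such that*
$$r\varphi-\mathcal B\varphi=g(n_0)-\kappa|x|^2+O(|x|^3),\tag{10}$$
$$\mathcal A\varphi=c'(n_0)-\kappa|x|^2/n_0+O(|x|^3).\tag{11}$$
*Its tangent plane $\ell$ at $0$ satisfies $\ell>0$ and $r\ell-\mathcal B\ell\ge0$ on $\bar\Delta$.*

*Proof:* We choose $\varphi=\varphi_0+\dots+\varphi_4$, with $\varphi_l$ homogeneous of degree $l$.

*Step 1: The Hessian.* Take $y$ from Claim 6, adjoin small multiples of the unit vectors, and rescale. This yields vectors $y^l$ such that $\sum_l(xy^l)^2$ is positive definite on $V$, and
$$\sum_l|\Gamma_{p^*}(y^l)|^2=2,\qquad \kappa_1:=-r-\sum_l\Gamma_{p^*}(y^l)\cdot\dot\Gamma_{p^*}(y^l)>0 .$$
Put $\varphi_2=\frac12c'(n_0)\sum_l(xy^l)^2$ and $\kappa=c'(n_0)\kappa_1/a$. Whatever the other terms are, (3) and (4) give at $x=0$
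$$\mathcal A\varphi=c'(n_0),\qquad(r\mathcal A+\mathcal{BA}-\mathcal{AB})\varphi=-\kappa a.\tag{12}$$

*Step 2: The Delay Cost.* Choose $\varphi_1$, $\varphi_0$ and $\varphi_3$ in turn to solve
$$(r-\mathcal B_1)\varphi_1=\partial_b\varphi_2,\qquad r\varphi_0=g(n_0)+\partial_b\varphi_1,\qquad\partial_b\varphi_3=(r-\mathcal B_1)\varphi_2+\kappa|x|^2 .$$
The first equation is soluble because $rI-Q$ is invertible, and the third because $b\ne0$. Together they give (10).

*Step 3: The Marginal Value.* By (10), $\mathcal A(r\varphi-\mathcal B\varphi)=-\kappa a$ at $0$. Comparing this with (12), we find $\mathcal{BA}\varphi=0$ at $0$. So the linear term of $\mathcal A\varphi$ is constant along $b$.

The polynomials constant along $b$ are the polynomials on $V/\mathbb Rb$. The operator $\mathcal A_0$ is nonzero on them, since $\mathcal A_0(xy')^2=|\Gamma_{p^*}(y')|^2>0$. We can therefore cancel the linear term of $\mathcal A\varphi$ by adding to $\varphi_3$ a cubic form that is constant along $b$. We then choose $\varphi_4$ so that the quadratic term of $\mathcal A\varphi$ is $-\kappa|x|^2/n_0$. Neither change affects (10), and (11) now holds.

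*Step 4: The Tangent Plane.* Both $\varphi_1$ and $\varphi_2$ equal $c'(n_0)$ times a form that does not depend on $n_0$. So $r\ell$ and $r\ell-\mathcal B\ell$ are each $g(n_0)+O(c'(n_0))$, uniformly on $\bar\Delta$. Since $g/c'\to\infty$, both are positive for large $n_0$. $\square$

### C.3 From the Polynomial to a Decision Problem

Fix $n_0$ and $\varphi$ as in Claim 7, and put $\mathcal L=n_0\mathcal A+\mathcal B-r$. Let $B_R$ be the closed ball $|x|\le R$. We shall choose first $\eta\in(0,1)$, then $R$, and then $\delta$. The letter $C$ denotes positive constants that depend on none of the three.

*Step 1: A Local Supersolution.* Let $\psi=\varphi-\eta|x|^4$. By (10) and (11),
$$\mathcal L\psi-c(n_0)=-\eta n_0\,\mathcal A_0|x|^4+O(|x|^3),\qquad\text{where }\ 2a|x|^2\le\mathcal A_0|x|^4\le6a|x|^2 .$$
Also $\mathcal A\psi=c'(n_0)+O(|x|^2)$, and the conjugate $c^*$ has derivative $n_0$ at $c'(n_0)$. Hence
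$$\max_{m\ge0}\,\big[(m\mathcal A+\mathcal B-r)\psi-c(m)\big]=\mathcal L\psi-c(n_0)+o(|x|^2).$$
So for some $R=R(\eta)>0$, the ball $B_R$ lies in $\Delta$, and on it
$$(m\mathcal A+\mathcal B-r)\psi\le c(m)\ \text{ for all }m\ge 0,\qquad\mathcal L\psi\ge c(n_0)-C\eta|x|^2.\tag{13}$$
Shrinking $R$, we also have on $B_R$
$$C^{-1}I\le D^2\psi\le CI,\qquad(n_0\mathcal A+\mathcal B)|x|^2\ge C^{-1},\qquad\big|r\psi-\mathcal B\psi-g(n_0)+\kappa|x|^2\big|\le\eta|x|^2.\tag{14}$$

*Step 2: The Actions.* Let $3\delta<R$. Choose a finite subset of the sphere $\partial B_{3\delta}$ that comes within $\sqrt\eta\,\delta^2$ of every point of that sphere. The actions are the tangent planes of $\psi$ at the chosen points, each written as $p\mapsto py$. By (14),
$$\pi\le\psi\ \text{ on }B_R,\qquad\pi\ge\psi-C\eta\delta^4\ \text{ on }\partial B_{3\delta},\qquad\pi\le\psi-\delta^2/C\ \text{ on }B_{2\delta}.\tag{15}$$
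Each plane is within $C\delta$ of $\ell$ on $\bar\Delta$. So all payoffs are positive for small $\delta$.

*Step 3: An Upper Bound.* Under any policy, $e^{-rt}(\ell(p_t)+C\delta)$ is a positive supermartingale, by Claim 7. Hence $v\le\ell+C\delta$ on $\Delta$. On $\partial B_R$ we have $\psi\ge\ell+R^2/C$, and so $v\le\psi$ there for small $\delta$.

Follow an optimal policy from $p\in B_R$ until the time $\sigma$ at which it stops or reaches $\partial B_R$. In either case $v(p_\sigma)\le\psi(p_\sigma)$. Claim 3, Itô's formula and (13) give
$$v(p)=E\big[e^{-r\sigma}v(p_\sigma)-K_\sigma\big]\le E\big[e^{-r\sigma}\psi(p_\sigma)-K_\sigma\big]\le\psi(p).$$

*Step 4: A Lower Bound.* From $p\in B_{3\delta}$, use the constant level $n_0$, and stop on reaching $\partial B_{3\delta}$. By (14), this takes expected time at most $C\delta^2$. By (13) and (15), it earns at least $\psi(p)-C\eta\delta^4$. Therefore
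$$\psi-C\eta\delta^4\le v\le\psi\quad\text{on }B_{3\delta}.\tag{16}$$
With (15), this shows that $B_{2\delta}\subset\mathcal E$ for small $\delta$.

*Step 5: The Peak.* Let $p\in B_{2\delta}$ and $t=\sqrt\eta\,\delta^2$. For small $\delta$, both points $p\pm t\,pQ$ lie in $B_{3\delta}$. Since $v$ is convex,
$$\frac{v(p)-v(p-t\,pQ)}{t}\le v'(p;pQ)\le\frac{v(p+t\,pQ)-v(p)}{t}.$$
By (14) and (16), both bounds are within $Ct+C\eta\delta^4/t\le C\sqrt\eta\,\delta^2$ of $\mathcal B\psi(p)$. So (2) and (14) yield
$$\big|w(p)-g(n_0)+\kappa|x|^2\big|\le C\sqrt\eta\,\delta^2\quad\text{on }B_{2\delta}.$$

Choose $\eta$ so that $C\sqrt\eta\le\kappa/4$. Then $w\ge g(n_0)-\kappa\delta^2/2$ for $|x|\le\delta/2$, whereas $w\le g(n_0)-3\kappa\delta^2/4$ for $\delta\le|x|\le2\delta$. Since $n=f(w)$ and $f$ is strictly increasing, Proposition 4 follows. $\square$
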